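# Minimax rates for complier mediation effects when the instrument is strong only on average

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a trial with noncompliance, the complier average causal effect can be estimated at the root-$n$ rate whenever the average first stage is bounded away from zero. We ask whether this remains true when a complier effect is divided into direct and indirect parts. It does not. For covariates with $d$ strata, we find the minimax rates of complier and double complier interventional effects for every $n$, every $d$ and every bound on the share of always-takers, including all logarithmic factors. Under two-sided noncompliance, both effects have rate $\{d/(n\log^3 d)\}^{1/2}+d/(n\log d)$, capped at one. Under one-sided noncompliance, the indirect effect is root-$n$ estimable exactly when $d=O(\sqrt n)$, and the direct effect exactly when $d$ is bounded. With continuous covariates and two-sided noncompliance, no finite Hölder smoothness gives the root-$n$ rate, and bias correction can improve on a plug-in estimator by at most a logarithmic factor.

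## 1 Introduction

Participants in a trial often do not take the treatment assigned to them, and investigators may still want to know how the treatment works. In the Moving to Opportunity (MTO) experiment, for example, one may ask how much of the effect of moving with a housing voucher passes through neighborhood poverty. Rudolph, Williams and Díaz (2021), henceforth RWD, address such questions with complier and double complier interventional effects. Their relevance assumptions concern only the *average* effect of the instruments, and their estimators are ratios of two averages.

For total effects, average relevance is enough: covariate strata with few compliers simply receive little weight (Frölich, 2007). Mediation asks more of the data. In each stratum, the effect of treatment on the compliers' mediator must be multiplied by the effect of the mediator on their outcome. Both factors are poorly determined where compliers are scarce. We therefore ask how accurately complier mediation effects can be estimated when only the average first stage is known to be strong.

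Several papers estimate related effects. Yamamoto (2013) and Frölich and Huber (2017) study natural effects among compliers. Rudolph, Sofrygin and van der Laan (2021) treat the distribution of the mediator draw as known. Cheng and Li (2023) give multiply robust estimators under principal ignorability, which we do not assume. The closest work on rates is Zeng, Balakrishnan, Han and Kennedy (2024). For the average treatment effect with $d$ strata, they prove an upper bound of order $n^{-1/2}+d/n$ and a lower bound of order $n^{-1/2}+d/(n\log n)$. We know of no corresponding result for complier mediation.

We give matching bounds in both of RWD's settings. They show that mediation and noncompliance together can be polynomially harder than either alone. The methods come from nonsmooth functional estimation: unbiased estimation of an approximating function, and moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Jiao et al., 2015; Wu and Yang, 2016). The new features are that the singular denominator is a *difference* of probabilities, and that the factors in the numerator have different noise levels.

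Section 2 gives the models, and Section 3 defines and identifies the effects. Section 4 gives the rates and an estimator that attains them. Section 5 compares trial designs, and Section 6 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Notation and structural causal models

Fix $\varepsilon\in(0,1/8]$. We observe $n$ independent copies of $O$.

### 2.1 Single instrument for $Z$

Here $O=(W,A,Z,M,Y)$ contains covariates $W$, a binary instrument $A$, a binary treatment $Z=Z_A$, a binary mediator $M=M_Z$, and an outcome $Y=Y_{Z,M}$. All $Y_{z,m}$ lie in $[0,1]$. The notation encodes the exclusion restrictions. Let $U$ collect the counterfactuals, and let $C_Z=Z_1-Z_0$.

**A1 (Randomization).** $A\perp U\mid W$, and $g(a\mid w)=P(A=a\mid W=w)\ge\varepsilon$ is known.

**A2 (Monotonicity).** $C_Z\ge0$.

**A3 (Mediator exchangeability).** $Y_{Z_a,m}\perp M\mid(A,Z,W)$ for all $a,m$.

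**A4 (Positivity).** $P(M=m\mid A,Z,W)\ge\varepsilon$ for both $m$.

**A5 (Strong average first stage).** $\psi_{FS}=P(C_Z=1)\ge\varepsilon$.

These are uniform versions of RWD's assumptions, specialized to a randomized trial.

### 2.2 Related instruments for $Z$ and $M$

Now $O$ also contains a binary instrument $L=L_Z$ for the mediator, and $M=M_{Z,L}$. Write $M_z=M_{z,L_z}$. We keep A1 and A2, and replace A3–A5 by the following.

**A6 (Exchangeability and positivity of $L$).** Given $(A,Z,W)$, the variable $L$ is independent of $(M_{z,l},Y_{z,m})_{z,l,m}$ and takes each value with probability at least $\varepsilon$.

**A7 (Mediator monotonicity).** When $C_Z=1$, the difference $C_M=M_{z,1}-M_{z,0}$ is nonnegative and does not depend on $z$.

**A8 (Strong average joint first stage).** $\psi_{JFS}=P(C_Z=C_M=1)\ge\varepsilon$.

A7 is weaker than RWD's condition $C_Z=C_M\ge0$.

### 2.3 General notation

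Let $\omega$ be the density of $W$ with respect to counting or Lebesgue measure. Put
$$\nu_{az}(w)=\omega(w)P(Z=z\mid A=a,w),\qquad \pi(w)=\nu_{11}(w)-\nu_{01}(w).$$
Then $\pi(w)$ is the mass of compliers at $w$, and $\nu_{01}(w)$ is the mass of always-takers. Let $\sigma(a,z)$ be $1$ if $a=z$ and $-1$ otherwise. We set $0/0=0$.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\varepsilon$ unless stated otherwise. They may change between lines.

## 3 Definition and identification of (in)direct effects

Let $G_z$ be drawn from the law of $M_z$ given $(W,C_Z=1)$, independently of $U$ given $W$. Let $\mathcal C$ be the event $\{C_Z=1\}$ with one instrument and $\{C_Z=C_M=1\}$ with two. The indirect and direct effects are
$$\psi_1=E(Y_{1,G_1}-Y_{1,G_0}\mid\mathcal C),\qquad \psi_2=E(Y_{1,G_0}-Y_{0,G_0}\mid\mathcal C).$$

The choice of draw matters. RWD define it from the law of $M_z$ given $W$ in the whole population. That version is not identified under A1–A5, because $M_0$ is never observed for always-takers; Section S5 gives an example. Their proofs and estimators use the mediator law in the arm $A=z$, which mixes in people whose treatment is not $z$.

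The complier draw is identified. It agrees with RWD's definition when $M_z\perp C_Z\mid W$. With one instrument, it also gives the natural complier effects when $Y_{z,m}\perp M_{z'}\mid(W,C_Z=1)$. Corollary 1 covers both cases.

**Lemma 1 (Identification).** *Define*
$$u_{zm}(w)=\sum_a\sigma(a,z)\,\omega(w)P(Z=z,M=m\mid A=a,w).$$
*With one instrument and with two instruments, respectively, define*
$$
\begin{aligned}
b_{zm}(w)&=\sum_a\sigma(a,z)\,\nu_{az}(w)\,E(Y\mid A=a,Z=z,M=m,w),\\
b_{zm}(w)&=\sum_{a,l}\sigma(a,z)\sigma(l,m)\,\nu_{az}(w)\,E(Y1\{M=m\}\mid A=a,Z=z,L=l,w).
\end{aligned}
$$
*Then $u_{zm},b_{zm}\in[0,\pi]$, and $E(Y_{z,G_{z^\star}}\mid\mathcal C)=\theta(z,z^\star)/P(\mathcal C)$, where*
$$\theta(z,z^\star)=\sum_m\int\frac{b_{zm}(w)\,u_{z^\star m}(w)}{\pi(w)}\,dw.\tag{1}$$
*Moreover, $\psi_{FS}=\int\pi$, and $\psi_{JFS}$ is $\int b_{11}$ computed with $Y$ replaced by $1$.*

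The ratio $bu/\pi$ has bounded gradient on $\{0\le b,u\le\pi\}$, so a small conditional first stage creates no large weights. The difficulty is that the ratio is not differentiable at the origin.

## 4 Estimation

For a class $\mathcal P$ of causal models with a given $g$, define the minimax risk
$$\mathfrak R_k(\mathcal P)=\inf_{\hat\psi}\sup_{\mathcal P}\{E(\hat\psi-\psi_k)^2\}^{1/2},\qquad k=1,2.$$

### 4.1 Discrete covariates

In either setting of Section 2, let $\mathcal P(d,\alpha)$ contain all models with $W\in\{1,\dots,d\}$ and $P(Z_0=1)\le\alpha$. The distribution of $W$ is unknown and unrestricted. Put
$$\beta=\alpha+d/n,\qquad \Lambda_k=\log(e+d\beta^k),$$
$$R_k=\min\left\{1,\ \frac{d^{(k-1)/4}}{\sqrt n}+\sqrt{\frac{\alpha d}{n\Lambda_k^3}}+\frac{d}{n\Lambda_k}\right\}.$$

**Theorem 1 (Minimax rates).** *With one instrument or with two, for all $n,d\ge1$, $\alpha\in[0,1]$ and $k\in\{1,2\}$,*
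$$\mathfrak R_k\{\mathcal P(d,\alpha)\}\asymp R_k.$$

As $n\to\infty$, the theorem gives three thresholds for uniform estimation:

- The indirect effect has the root-$n$ rate if and only if $\alpha d+d^2/n$ is bounded.
- The direct effect has the root-$n$ rate if and only if $d$ is bounded.
- Either effect can be estimated consistently if and only if $d=o(n\log n)$.

The estimator attaining $R_k$ never divides by an estimated stratum-specific first stage. Let $N=n/12$. For a subsample and a function $f$, put $\mathbb U_0(f)=1$ and
$$\mathbb U_i(f)=N^{-i}\sum f(O_{j_1})\cdots f(O_{j_i}),$$
where the sum is over ordered tuples of distinct observations in the subsample. We estimate the reciprocal of $Ef(O)$ by
$$\hat q_\tau(f)=\sum_{i\ge0}\frac{2(-1)^i\,\mathbb U_i(f)}{(2i+4)!\,\tau^{i+1}},\qquad \tau>0.\tag{2}$$
Only finitely many terms are nonzero. The estimator of $\psi_k$ has five steps.

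1. Set $\lambda=\max(1,c\Lambda_k)$ for a small constant $c$. Form six disjoint folds with independent Poisson$(N)$ sizes. Return $0$ if the sizes sum to more than $n$, or if $R_k=1$.

2. In fold 1, let $n_j$ count the observations with $W=j$, and let $n_j'$ count those with $(W,A,Z)=(j,0,1)$. Set
$$\tau_0=\frac1{N\lambda},\qquad \tau_j=\frac1N\left\{\frac1\lambda+\sqrt{\frac{n'_j}{\lambda^3}}+R_kn_j\right\}.$$

3. Let $I=1\{W=j,A=a,Z=z,M=m\}$. Using folds 2, 3 and 4 for the three factors, compute
$$\hat b_{zm}(j)=\sum_a\sigma(a,z)\,\mathbb U_1\!\left(\frac{1\{W=j,A=a,Z=z\}}{g(a\mid j)}\right)\mathbb U_1(YI)\,\hat q_{\tau_0}(I).$$
With two instruments, replace $M=m$ by $L=l$ in $I$, replace $Y$ by $Y1\{M=m\}$, and also sum over $l$ with sign $\sigma(l,m)$.

4. Let $f_j=1\{W=j\}Z(2A-1)/g(A\mid W)$. Using fold 5 for $\hat u$ and fold 6 for $\hat q$, compute
$$\hat u_{zm}(j)=\mathbb U_1\!\left(\frac{\sigma(A,z)1\{W=j,Z=z,M=m\}}{g(A\mid W)}\right),\qquad \hat\theta(z,z^\star)=\sum_{j,m}\hat b_{zm}(j)\,\hat u_{z^\star m}(j)\,\hat q_{\tau_j}(f_j).$$

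5. Estimate $\psi_{FS}$ by $\sum_j\mathbb U_1(f_j)$ on fold 6, or $\psi_{JFS}$ by $\sum_j\hat b_{11}(j)$ with $Y$ replaced by $1$. Raise this estimate to $\varepsilon$ if it is smaller. Divide the relevant contrast of $\hat\theta$ by it, and truncate to $[-1,1]$.

### 4.2 Continuous covariates

Let $\mathcal H(\gamma,D,B)$ contain the single-instrument models in which $W$ is uniform on $[0,1]^D$, $Y$ is binary, and every function $w\mapsto P(Z=z,M=m,Y=y\mid A=a,w)$ has Hölder norm of order $\gamma$ at most $B$.

**Theorem 2 (Smoothness does not restore the root-$n$ rate).** *Let $\gamma>0$ and $D\ge1$, and let $B$ be sufficiently large. For $k=1,2$ and all large $n$,*
$$\frac{1}{\log^2n}\left(\frac{\log n}{n}\right)^{\gamma/(2\gamma+D)}\lesssim\mathfrak R_k\{\mathcal H(\gamma,D,B)\}\lesssim n^{-\gamma/(2\gamma+D)},$$
*with constants depending also on $(\gamma,D,B)$. A plug-in estimator attains the upper bound.*

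For $\gamma>D/2$, all these conditional probabilities can be estimated faster than $n^{-1/4}$. That familiar condition is therefore insufficient for uniform root-$n$ inference on these effects. This does not contradict RWD's asymptotic normality results, which concern the statistical parameter built from arm-specific draws.

### 4.3 Population draws and natural effects

**Corollary 1.** *Consider the single-instrument setting.*

*(i) Restrict the models by $M_z\perp C_Z\mid W$ for both $z$, so that $\psi_1,\psi_2$ are exactly the causal effects defined by RWD. Theorem 1 with $\alpha=1$ and Theorem 2 remain true.*

*(ii) Replace A3 by $Y_{z,m}\perp M_{z'}\mid(W,C_Z=1)$ for all $z,z',m$. Then the natural complier effects $E(Y_{1,M_1}-Y_{1,M_0}\mid\mathcal C)$ and $E(Y_{1,M_0}-Y_{0,M_0}\mid\mathcal C)$ have minimax risk at least $cR_1$ with discrete covariates. With continuous covariates, they obey the lower bound of Theorem 2.*

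## 5 Illustration

The table gives the minimax rates when $d\asymp\sqrt n$.

| Design | Complier average causal effect | Indirect effect | Direct effect |
|---|---|---|---|
| Perfect compliance, one instrument | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| One-sided noncompliance ($\alpha=0$) | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-3/8}$ |
| Two-sided noncompliance (fixed $\alpha>0$) | $n^{-1/2}$ | $n^{-1/4}(\log n)^{-3/2}$ | $n^{-1/4}(\log n)^{-3/2}$ |

The inverse-probability-weighted Wald ratio attains the first column of rates. Under perfect compliance, A3 makes $\psi_1+\psi_2$ equal to the average treatment effect, so the direct effect follows by subtraction.

The asymmetry in the second row has a simple source. Without always-takers, everyone treated is a complier, so treated complier outcomes are seen directly. Untreated compliers are still mixed with never-takers. The direct effect involves $\theta(0,0)$, which multiplies two quantities that must both be recovered from that mixture.

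In RWD's analysis of MTO, treatment is use of the assigned voucher, which is a one-sided design. Defining treatment as any move out of public housing would make it two-sided. The table concerns worst cases and makes no claim about the error of their reported estimates.

## 6 Conclusion

Average instrument strength suffices for root-$n$ estimation of the complier average causal effect, but not of complier direct and indirect effects. Theorem 1 gives the exact order of the loss. With rich covariates, a uniform root-$n$ guarantee generally needs a further restriction, for example on the conditional first stage.

The estimator establishes attainable rates. It takes the bound $\alpha$ as an input, and we have not optimized its constants or studied it numerically. Theorem 2 leaves a logarithmic gap. The two-instrument lower bound is proved under A7 and is not claimed for the smaller model with $C_Z=C_M$.

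# Supplementary Materials

## S1 Proof of Lemma 1

By A2, $\sum_a\sigma(a,z)1\{Z_a=z\}=1\{C_Z=1\}$. With A1, this gives
$$\pi(w)=\omega(w)P(C_Z=1\mid w),\qquad u_{zm}(w)=\omega(w)P(C_Z=1,M_z=m\mid w).$$

With one instrument, A1, A3 and A4 show that the $a$th term of $b_{zm}$, without its sign, is $\omega(w)E(Y_{z,m}1\{Z_a=z\}\mid w)$.

With two instruments, A1 and A6 show that the $(a,l)$th term is $\omega(w)E(Y_{z,m}1\{Z_a=z,M_{z,l}=m\}\mid w)$. Among compliers, A7 gives $\sum_l\sigma(l,m)1\{M_{z,l}=m\}=C_M$.

In both cases $b_{zm}(w)=\omega(w)E(Y_{z,m}1_{\mathcal C}\mid w)$. Since $P(G_{z^\star}=m\mid U,w)=u_{z^\star m}(w)/\pi(w)$, all the claims follow. ∎

## S2 The upper bound in Theorem 1

### S2.1 Estimating a reciprocal

Define the entire functions
$$Q(t)=\sum_{i\ge0}\frac{2(-t)^i}{(2i+4)!}=\frac13\int_0^1(1-s)^3\cos(s\sqrt t)\,ds,$$
$$\rho(t)=1-tQ(t)=\frac{2(1-\cos\sqrt t)}t=2\int_0^1(1-s)\cos(s\sqrt t)\,ds.$$
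The identities follow by comparing power series. For $t\ge0$, they give
$$0\le\rho(t)\le\min(1,4/t),\qquad 0\le Q(t)\le2/(1+t).\tag{3}$$

**Lemma 2.** *For $t\ge0$ and integers $r\ge1$,*
$$|Q^{(r)}(t)|\le(1+t)^{-3/2}\{300/(r+\sqrt t)\}^r.$$

*Proof.* Let $|\zeta-t|\le r(r+\sqrt t)$, and choose $\sqrt\zeta$ with nonnegative real part. Then $|\sqrt\zeta+\sqrt t|$ is at least $\sqrt t$ and at least $|\sqrt\zeta-\sqrt t|$. Using the first bound when $\sqrt t\ge r$, and the second otherwise, gives $|\sqrt\zeta-\sqrt t|\le2r$.

Hence $|\cos(s\sqrt\zeta)|\le e^{2r}$ for $s\in[0,1]$. At $\zeta$ we therefore have
$$|Q|,|\rho|\le e^{2r},\qquad|\zeta Q|\le2e^{2r},\qquad|\zeta\rho|\le4e^{2r}.$$
Since $1+t\le4r^2+2|\zeta|$, it follows that $(1+t)|Q|\le8r^2e^{2r}$ and $(1+t)|\rho|\le12r^2e^{2r}$. Also $|1+t-\zeta|\le3r^2\sqrt{1+t}$. Thus
$$\left|Q(\zeta)-\frac1{1+t}\right|=\frac{|(1+t-\zeta)Q(\zeta)-\rho(\zeta)|}{1+t}\le\frac{36r^4e^{2r}}{(1+t)^{3/2}}.$$
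Apply Cauchy's derivative estimate on this disc, using $r!\le r^r$ and $36r^4e^{2r}\le300^r$. ∎

**Lemma 3.** *Compute $\hat q=\hat q_\tau(f)$ on a sample of Poisson$(N)$ size. Suppose $f$ is bounded, $x=Ef\ge0$, and $v=Ef^2\le B(x+x_0)$ for some $x_0\ge0$. Put*
$$\xi=1+\frac1{N\tau}+\left(\frac{x_0}{N\tau^2}\right)^{1/3}.$$
*Then $xE\hat q=1-\rho(x/\tau)$. Suppose also that $X_1,X_2,\hat q$ are independent, with $|EX_i|\le B(x+\tau)$ and $\operatorname{Var}X_i\le v_i/N$. Then, with $C$ depending only on $B$,*
$$\operatorname{Var}(X_1X_2\hat q)\le e^{C\xi}\left\{\frac{v+v_1+v_2}N+\frac{v_1v_2}{N^2(x+\tau)^2}\right\}.\tag{4}$$

*Proof.* We first derive the standard moment formula for Poisson U-statistics. The product $F(s)=\prod_j\{1+sf(O_j)/N\}$ equals $\sum_is^i\mathbb U_i(f)/i!$, and
$$EF(s)F(s')=\exp\{(s+s')x+ss'v/N\}.$$
Comparing coefficients, for any polynomial $q(x)=\sum_iq_ix^i$,
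$$E\sum_iq_i\mathbb U_i=q(x),\qquad E\Big(\sum_iq_i\mathbb U_i\Big)^2=\sum_{r\ge0}\frac{(v/N)^r}{r!}q^{(r)}(x)^2.\tag{5}$$
The Taylor coefficients of $q(x)=Q(x/\tau)/\tau$ are dominated by those of $e^{x/\tau}/\tau$. By (5) and dominated convergence, the partial sums of (2) converge in $L^2$. So (5) holds for this $q$, which gives the mean.

Put $t=x/\tau$ and $\kappa_r=300^2v/\{N\tau^2(r^2+t)\}$. Then $\kappa_r\le\kappa_1$ and $\kappa_r\le C(\xi+\xi^3/r^2)$, where we take $C\ge1$. Consequently,
$$\sum_{r\ge1}\frac{\kappa_r^r}{r!}\le\kappa_1\sum_{r\ge1}\left\{\frac{(2C\xi)^r}{r!}+\frac{(2C\xi^3)^r}{(r!)^3}\right\}\le\kappa_1e^{C'\xi}.$$
Lemma 2 and (5) now give
$$\operatorname{Var}\hat q\le\frac1{\tau^2(1+t)^3}\sum_{r\ge1}\frac{\kappa_r^r}{r!}\le\frac{e^{C\xi}v}{N(x+\tau)^4}.$$
We also have
$$\frac{x+x_0}{N(x+\tau)^2}\le\xi+\xi^3.\tag{6}$$
Together with (3), these bounds give $E\hat q^2\le e^{C\xi}(x+\tau)^{-2}$. Finally, substitute into
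$$\operatorname{Var}(X_1X_2\hat q)=\operatorname{Var}(X_1X_2)\,E\hat q^2+(EX_1\,EX_2)^2\operatorname{Var}\hat q,$$
using $\operatorname{Var}(X_1X_2)\le B^2(x+\tau)^2(v_1+v_2)/N+v_1v_2/N^2$. ∎

### S2.2 Risk of the estimator

Assume $R=R_k<1$, since otherwise the claim is trivial. The fold sizes sum to more than $n$ with probability at most $2/n$. This event contributes $O(1/n)$ to the mean squared error. We may therefore analyze six independent Poisson samples, whose restrictions to different strata are also independent.

*The factors $\hat b$.* Apply Lemma 3 to one term in Step 3, with $f=I$, $x_0=0$ and $\tau=\tau_0$. Positivity gives $\varepsilon^2\nu_{az}(j)\le x\le\nu_{az}(j)$. Hence $v,v_1,v_2\lesssim x$ and $\xi\le2\lambda$. By (3), (4) and (6),
$$|E\hat b_{zm}(j)-b_{zm}(j)|\lesssim\tau_0,\qquad\operatorname{Var}\hat b_{zm}(j)\le e^{C\lambda}\{\nu_{0z}(j)+\nu_{1z}(j)\}/N.\tag{7}$$

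*One term of $\hat\theta$.* Condition on fold 1, fix $(j,m)$, and write $\alpha_j=\nu_{01}(j)$. We have $Ef_j=\pi(j)$ and $Ef_j^2\le\{\pi(j)+2\alpha_j\}/\varepsilon$. Apply Lemma 3 with $x_0=\alpha_j$, $\tau=\tau_j$, $X_1=\hat b$ and $X_2=\hat u$, and call the resulting quantity $\xi_j$. The conditions on the means hold by Lemma 1 and (7).

The bias of the term is
$$(E\hat b-b)\,u\,E\hat q-(bu/\pi)\,\rho(\pi/\tau_j),$$
which is $O(\tau_j)$ by (3) and (7).

For the variance, $v,v_2\lesssim\omega(j)$ and $v_1\le e^{C\lambda}\omega(j)$. If $z=1$, then (7) gives the better bound $v_1\le e^{C\lambda}\{\pi(j)+\alpha_j\}$, and (6) absorbs the last term of (4). The conditional variance is thus at most
$$e^{C(\lambda+\xi_j)}\left\{\frac{\omega(j)}N+1\{z=0\}\frac{\omega(j)^2}{N^2\tau_j^2}\right\}.\tag{8}$$

*Averaging over fold 1.* By the definition of $\tau_j$,
$$\xi_j\le2\lambda+\{N\alpha_j\lambda^3/(\lambda+n'_j)\}^{1/3}.$$
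The count $n'_j$ is Poisson with mean at least $\varepsilon N\alpha_j$. If $n'_j\ge\varepsilon N\alpha_j/2$, then $\xi_j\lesssim\lambda$. The complementary event has probability at most $e^{-\varepsilon N\alpha_j/8}$. For any fixed $C$, the arithmetic–geometric mean inequality gives
$$C(N\alpha_j\lambda^2)^{1/3}\le\varepsilon N\alpha_j/8+C'\lambda.$$
Hence $Ee^{C\xi_j}\le e^{C''\lambda}$.

Next, $\tau_j\ge R(1+n_j)/(N\lambda)$, and the Poisson law gives $E\{N\omega(j)/(1+n_j)\}^4\le24$. By Cauchy–Schwarz, $E\{e^{C\xi_j}\omega(j)^2/\tau_j^2\}\le e^{C'\lambda}/R^2$.

For the total bias, $E\sum_jn'_j\le N\alpha$ and Cauchy–Schwarz give
$$E\Big(\sum_j\tau_j\Big)^2\lesssim\frac{d^2}{n^2\lambda^2}+\frac{\alpha d}{n\lambda^3}+R^2.$$
Summing (8) over the conditionally independent strata, we obtain
$$E(\hat\theta-\theta)^2\lesssim\frac{d^2}{n^2\lambda^2}+\frac{\alpha d}{n\lambda^3}+R^2+e^{C_*\lambda}\left\{\frac1n+1\{z=0\}\frac d{n^2R^2}\right\},\tag{9}$$
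where $C_*$ does not depend on $\lambda$.

*Choice of $\lambda$.* Take $c=1/(4C_*)$. Then $e^{C_*\lambda}\lesssim e^{\Lambda_k/4}$, and the first three terms of (9) are $O(R^2)$. For $k=1$, only $z=1$ occurs, and
$$nR_1^2\ge1+d\beta/\Lambda_1^3\gtrsim e^{\Lambda_1/2}.$$
For $k=2$,
$$n^2R_2^4/d\gtrsim1+d\beta^2/\Lambda_2^6\gtrsim e^{\Lambda_2/2},$$
which also gives $nR_2^2\gtrsim e^{\Lambda_2/4}$. In both cases (9) is $O(R^2)$.

The estimate of $\psi_{FS}$ has mean squared error $O(1/n)$. By (7), that of $\psi_{JFS}$ has mean squared error $O(R^2)$. The true and truncated denominators are at least $\varepsilon$, so the ratio has mean squared error $O(R^2)$. ∎

## S3 The lower bound in Theorem 1

### S3.1 Two priors

The next lemma uses moment matching and the change of measure of Wu and Yang (2016). The radii $S$ and $T$ allow the two numerator factors to have different noise levels.

**Lemma 4.** *Let $J,K$ be positive integers, $H>0$, $S,T\ge1$, and $p_0=H/(4K^2)$. Consider $J$ independent finite Poisson processes. The $j$th has intensity $\iota(p_j,x_j,y_j)$, where $0\le p_j\le H$ and $x_j,y_j\in\{0,\pm p_j\}$. Put $\iota_0=\iota(H,0,0)$.*

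*Suppose $\iota/\iota_0$ extends to a bounded function, holomorphic in $(p,x,y)$ near the polydisc $|p|\le2H$, $|x|\le2HS$, $|y|\le2HT$. Suppose also that $\int|\iota-\iota_0|^2/\iota_0\le\mathcal E$ on that polydisc. There is an absolute constant $c_0>0$ such that, if*
$$K^2\le c_0J,\qquad JK^64^{-K}e^{\mathcal E}\le c_0S^2T^2,\tag{10}$$
*then there are priors $\Pi_+,\Pi_-$ with these properties:*

- *The two mixture laws of the data are within $1/4$ in total variation.*
- *Under $\Pi_\pm$, with probability at least $0.9$,*
$$\pm\sum_jx_jy_j/p_j\ge Jp_0/8,\qquad\sum_jp_j\le40Jp_0.\tag{11}$$

*If $K=1$, the priors can be chosen with $p_j\in\{0,H\}$.*

*Proof.* Let $F$ be a polynomial of degree less than $K$ with $F(0)=1$, and let $\|F\|\ge1$ be its maximum modulus on $[0,H]$. Markov's polynomial inequality states that $|F'|\le2K^2\|F\|/H$ there. So $F$ varies by at most $\|F\|/2$ on $[0,p_0]$, and $\max_{[p_0,H]}|F|\ge1/2$.

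By the Hahn–Banach and Riesz theorems, there is a signed measure $\eta'$ on $[p_0,H]$, of total variation one, which annihilates $p,\dots,p^{K-1}$ and has $\int d\eta'\ge1/2$. For $K=1$, take the point mass at $H$. Set $d\eta=(p_0/p)\,d\eta'$. Then
$$\int d|\eta|\le1,\quad\int p\,d|\eta|=p_0,\quad\int p\,d\eta\ge p_0/2,\quad\int p^r\,d\eta=0\quad(2\le r\le K).$$

Under $\Pi_\pm$, draw the $J$ parameter triples independently from the following mixture.

- According to the subprobability measure $|\eta|/2$, draw $p$. Draw a fair sign $s$, and set $x=ps$ and $y=\pm ps\,(d\eta/d|\eta|)(p)$.
- With probability $1/(4K^2)$, take $(H,0,0)$.
- With the remaining probability, take $(0,0,0)$.

We have $\pm E(xy/p)\ge p_0/4$, $E(xy/p)^2\le2K^2p_0^2$ and $Ep\le2p_0$. Chebyshev's and Markov's inequalities give (11) when $128K^2/J\le0.05$.

For one process with points $X_i$, the likelihood ratio relative to $\iota_0$ is
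$$\mathcal L(p,x,y)=e^{-\int(\iota-\iota_0)}\prod_i(\iota/\iota_0)(X_i).$$
It is holomorphic, and $E_0|\mathcal L|^2=\exp(\int|\iota-\iota_0|^2/\iota_0)\le e^{\mathcal E}$ on the polydisc. Write $\mathcal L=\sum\ell_{i_0i_1i_2}p^{i_0}x^{i_1}y^{i_2}$. Cauchy's formula and Minkowski's inequality give
$$\|\ell_{i_0i_1i_2}\|_2\le e^{\mathcal E/2}(2H)^{-i_0-i_1-i_2}S^{-i_1}T^{-i_2}.$$

Let $\mathcal L_\pm$ be the two mixture likelihood ratios for one process. Averaging over $s$ gives
$$\mathcal L_+-\mathcal L_-=\sum_{i_0\ge0}\ \sum_{i_1,i_2\text{ odd}}\ell_{i_0i_1i_2}\int p^{i_0+i_1+i_2}\,d\eta.$$
Every term has degree at least two, so the terms of degree at most $K$ vanish. Therefore
$$\|\mathcal L_+-\mathcal L_-\|_2\le\frac{e^{\mathcal E/2}}{ST}\sum_{r>K}r^22^{-r}\lesssim\frac{e^{\mathcal E/2}K^22^{-K}}{ST}.$$
The atom at $(H,0,0)$ ensures $\mathcal L_-\ge1/(4K^2)$. The chi-squared divergence for one process is thus $O\{K^64^{-K}e^{\mathcal E}/(ST)^2\}$. It bounds the Kullback–Leibler divergence, which adds over the $J$ processes. Pinsker's inequality and (10) finish the proof. ∎

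### S3.2 Causal models

We specify unnormalized masses for the compliance types. Consider a stratum with complier mass $p$, always-taker mass $p_A$ and never-taker mass $p_N$. Write $\tilde M_z=2M_z-1$, and let
$$Y_{z,m}=\{1+(2m-1)V_z\}/2,\qquad V_z\in\{-1,1\}.$$
Observing $(M,Y)$ is then equivalent to observing $(\tilde M_Z,V_Z)$.

Within each type, $\tilde M_0,\tilde M_1,V_0,V_1$ are independent fair signs, with one exception. Among compliers, the pair $(\tilde M_0,V_1)$ in *design I*, or $(\tilde M_0,V_0)$ in *design II*, has mass function
$$\frac14\left\{1+\frac{s\tilde m}2+\frac{tv}2+\frac{st\,\tilde mv}4\cdot\frac p{p_N+p}\right\},\qquad s,t\in[-1,1].\tag{12}$$
This is nonnegative, as one checks at $s,t=\pm1$. Draw $A$ according to $g$, and put $x=ps$, $y=pt$. The observed mass at $(a,z,\tilde m,v)$ is $g(a\mid w)/4$ times the entry below.

| $(a,z)$ | Design I | Design II |
|---|---|---|
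| $(0,1)$ | $p_A$ | $p_A$ |
| $(1,0)$ | $p_N$ | $p_N$ |
| $(1,1)$ | $p_A+p+yv/2$ | $p_A+p$ |
| $(0,0)$ | $p_N+p+x\tilde m/2$ | $p_N+p+x\tilde m/2+yv/2+xy\tilde mv/\{4(p_N+p)\}$ |

A1 and A2 hold by construction. A4 holds because each conditional mediator probability is at least $1/4$.

For A3, outside the cell $(0,0)$ the observed mediator is a fair coin independent of the type and the outcomes. In the cell $(0,0)$, one of the two pairs $(\tilde M_0,V_{Z_a})$, $a=0,1$, consists of independent fair signs. The other has mass proportional to
$$\left\{1+\frac{x\tilde m}{2(p_N+p)}\right\}\left\{1+\frac{yv}{2(p_N+p)}\right\},$$
so it is also independent. Thus A3 holds.

Under (12), the two signs have means $s/2$ and $t/2$. The stratum therefore contributes $p/2+xy/(8p)$ to $\theta(1,0)$ in design I, and to $\theta(0,0)$ in design II. It contributes $p/2$ to each other $\theta(z,z^\star)$.

*The term $n^{-1/2}$.* Take design I with one stratum of compliers only, $t=1$ and $s=\pm c/\sqrt n$. Each effect differs between these two models by $c/(4\sqrt n)$. The Kullback–Leibler divergence between the samples is $O(c^2)$. Le Cam's two-point bound gives $\mathfrak R_k\gtrsim n^{-1/2}$. This proves the lower bound for bounded $d$, so assume from now on that $d$ exceeds a sufficiently large constant.

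*Reduction to Lemma 4.* Use $J=d-1$ strata with $p_N=1/J$, $p_A=\alpha/J$ and parameters $(p_j,x_j,y_j)$. Add one stratum of mass one containing only compliers, with $s=t=0$. After normalization, $\psi_{FS}\ge1/3$ and the always-taker share is at most $\alpha$. Put
$$\Delta=\frac{\sum_jx_jy_j/p_j}{8(1+\sum_jp_j)}.$$
Then $(\psi_1,\psi_2)=(-\Delta,\Delta)$ in design I and $(0,-\Delta)$ in design II. On the event (11), $\pm\Delta\ge\delta$ for some deterministic $\delta\asymp\min(1,Jp_0)$.

In the lower bounds, let $N=20n$. Observe a Poisson process whose intensity is $N$ times the unnormalized observed mass. The total mass is at least one, so there are at least $n$ points with probability at least $0.94$. In random order, the first $n$ points are independent draws from the normalized law.

Suppose an estimator has error at least $\delta$ with probability at most $\varrho$ in every model. Its sign gives a test between $\Pi_+$ and $\Pi_-$ whose two error probabilities sum to at most $2(\varrho+0.1+0.06)$. By Lemma 4 this sum is at least $3/4$, so $\varrho>0.2$. Whenever (10) holds, we conclude that
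$$\mathfrak R_k\gtrsim\min(1,Jp_0).\tag{13}$$
This applies to both $k$ in design I and to $k=2$ in design II.

### S3.3 Choice of parameters

For a large constant $C_1$ and a small constant $c_1\le1/8$, set
$$K=\lceil C_1\Lambda_k\rceil,\qquad H=c_1\left(\sqrt{\frac{p_AK}N}+\frac KN\right),\qquad S^2=\max\left(1,\frac{p_N}{NH^2}\right).$$
We have $H^2\le2c_1^2(K/N)(p_A+K/N)$ and $p_A\le p_N$. Hence
$$\frac{NH^2}{p_A+H}\le2c_1K,\qquad\frac{NH^2S^2}{p_N+H}\le1+2c_1K,\qquad S^{-2}\le2K^2\beta.\tag{14}$$
Also $K\lesssim\log d$, which gives the first condition in (10). The separation is
$$Jp_0\asymp\sqrt{\frac{\alpha d}{n\Lambda_k^3}}+\frac d{n\Lambda_k}.\tag{15}$$

*The indirect effect.* Use design I with $k=1$ and $T=1$. On the polydisc, the entries for $(1,1)$ and $(0,0)$ differ from their values at $(H,0,0)$ by $O(H)$ and $O(HS)$. By (14), we may take $\mathcal E=C(1+c_1K)$, which is at most $C+K/2$ for small $c_1$. Since $4>e$,
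$$JK^64^{-K}e^{\mathcal E}S^{-2}\lesssim d\beta\,e^{-K/2}.$$
The right side is arbitrarily small for large $C_1$, so (10) holds. By (13), (15) and the two-point bound, *both* effects have risk at least $cR_1$.

*The direct effect when $d>n^{0.9}$.* Here $d\beta^2\ge d^{7/9}$, so $\Lambda_2\gtrsim\log d\gtrsim\Lambda_1$. Also $d^{1/4}n^{-1/2}\lesssim d/(n\Lambda_1)$. Thus $R_2\lesssim R_1$, and the preceding bound suffices.

*The direct effect when $d\le n^{0.9}$.* Use design II with $k=2$ and $T=S$. Now $KJ\le N$, so $H\le p_N/4$ and $HS\le p_N$. On the polydisc, $|p_N+p|\ge p_N/2$. The intensity is therefore holomorphic, and the term containing $xy$ is $O(HS)$. Again $\mathcal E\le C+K/2$, and
$$JK^64^{-K}e^{\mathcal E}S^{-4}\lesssim d\beta^2e^{-K/2}.$$
So (10) holds for large $C_1$, and (13) and (15) give the last two terms of $R_2$.

For the first term, use design II with every complier mass fixed at $H$. That is, apply Lemma 4 to the intensity $\iota(H,x,y)$, which does not depend on $p$. Choose
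$$K=1,\qquad S=T=C_2J^{1/4},\qquad H=\sqrt{p_N/N}\,/S.$$
Only the cell $(0,0)$ varies, and $HS\le p_N$. Hence $\mathcal E\lesssim NH^2S^2/p_N=1$, with a constant independent of $C_2$. Condition (10) holds for large $C_2$.

Since $p_j=H$ whenever $x_jy_j\ne0$, the numerator of $\Delta$ is unchanged. Its denominator becomes $8(1+JH)=8(1+4Jp_0)$. Thus (13) still holds, now with $Jp_0\asymp d^{1/4}n^{-1/2}$. This completes the single-instrument case.

### S3.4 Two instruments

Start with any model above, and add independent fair coins $L$ and $B'$. Put $L_0=L_1=L$. Define a new mediator by $M'_{z,l}=l$ if $B'=1$, and $M'_{z,l}=M_z$ otherwise. Keep the outcomes $Y_{z,m}$. Then A1, A2 and A6–A8 hold, with $\psi_{JFS}=\psi_{FS}/2\ge1/6$.

Double compliers have the same law of $(W,V_0,V_1)$ as compliers, while the complier mean of each mediator sign is halved. Both effects are therefore halved. The original observation reveals $V_Z$, so the new observation can be simulated from it and the two coins without knowing the parameters. Every lower bound transfers with a factor $1/2$. ∎

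## S4 Proof of Theorem 2

*Upper bound.* The map $(x_1,x_2,x)\mapsto x_1x_2/x$ has bounded gradient on the convex cone $0\le x_1,x_2\le x/\varepsilon$, and so is Lipschitz there. Apply this first to the terms of $b_{zm}$, using A4, and then to $bu/\pi$. The integrand of (1) is thus a Lipschitz function of the sixteen conditional probabilities, on the set of values allowed by the model. Extend it to a Lipschitz function on $\mathbb R^{16}$.

Each probability is the regression on $W$ of a bounded inverse-probability-weighted indicator. With uniform design, a regression function in a Hölder ball can be estimated with integrated mean squared error $O(n^{-2\gamma/(2\gamma+D)})$ (Stone, 1982; Györfi et al., 2002). Plug in these estimates, integrate, and divide as in Step 5.

*Lower bound.* Give always-takers conditional share $1/2$ everywhere. Fix a smooth complier share with values in $[0,1/3]$, vanishing on $\{w_1\le1/2\}$ and with integral at least $1/8$. Use $s=t=0$ for these compliers.

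Let $h=(\log n/n)^{1/(2\gamma+D)}$ and $H=c_1h^\gamma$. Place $J\asymp h^{-D}$ disjoint cubes of side $h$ in $\{w_1\le1/2\}$. Let $\varphi_j$ be the rescaling to cube $j$ of a fixed nonzero smooth function with values in $[0,1]$ and support inside the open unit cube.

At a point $w$ of cube $j$, use design I with parameters $\varphi_j(w)(p_j,x_j,y_j)$. Never-takers receive the remaining share everywhere. For large $B$ and $n$, all these models belong to $\mathcal H(\gamma,D,B)$.

The entries in the table are affine in $(p_j,x_j,y_j)$ and bounded away from zero. Lemma 4 therefore applies with $S=T=1$ and
$$\mathcal E\le CNh^DH^2\le\log n$$
for small $c_1$. Take $K=\lceil3\log n\rceil$. Since $J\lesssim n$ and $J$ grows as a power of $n$, (10) holds for large $n$.

On (11), each effect has opposite signs under the two priors and magnitude at least $ch^DJp_0\asymp h^\gamma/\log^2n$. The testing argument leading to (13) gives the lower bound. ∎

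## S5 Proof of Corollary 1

(i) The upper bounds persist on a submodel. When $\alpha=1$ we have $R_1\asymp R_2$, so design I and the two-point bound give both lower bounds.

In these constructions, and in Section S4, $p_A\ge p_N$. Wherever $p_A>0$, change the mean of $\tilde M_0$ among always-takers to $s(p_A+p_N)/(2p_A)$, which lies in $[-1,1]$. This variable is never observed, so the observed law, A1–A5 and the effects $\psi_k$ are unchanged. Noncompliers now have mean $s/2$, as compliers do, and $M_1$ is a fair coin in every type. Hence $M_z\perp C_Z\mid W$, and the lower bounds hold on the submodel.

This also proves the non-identification claim in Section 3. Take design I with one stratum, $p=p_A=p_N$ and $s=t=1$. The change moves the population mean of $\tilde M_0$ from $1/6$ to $1/2$. It moves the direct effect with population draws from $1/24$ to $1/8$, while leaving the observed law fixed.

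(ii) In design I, delete the interaction term from (12). The observed law is unchanged, because $\tilde M_0$ and $V_1$ are never observed together. Mediators and outcomes are now independent within each compliance type, given $W$. The replacement for A3 therefore holds, and the natural complier effects equal $\psi_1$ and $\psi_2$. The lower bounds obtained from design I apply. ∎

## References

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Cheng, C. and Li, F. (2023). Identification and multiply robust estimation in causal mediation analysis across principal strata. arXiv:2304.10025.

Frölich, M. (2007). Nonparametric IV estimation of local average treatment effects with covariates. *Journal of Econometrics* 139.

Frölich, M. and Huber, M. (2017). Direct and indirect treatment effects: causal chains and mediation analysis with instrumental variables. *Journal of the Royal Statistical Society B* 79.

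Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Rudolph, K. E., Sofrygin, O. and van der Laan, M. J. (2021). Complier stochastic direct effects: identification and robust estimation. *Journal of the American Statistical Association* 116.

Rudolph, K. E., Williams, N. and Díaz, I. (2021). Causal mediation with instrumental variables. arXiv:2112.13898.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

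Yamamoto, T. (2013). Identification and estimation of causal mediation effects with treatment noncompliance. Working paper.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
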